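\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\def\opt{\text{\sc opt}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\Large \bf On the Coordination Ratio of Lookahead Search\\ in AdWord Auctions}\\[.6cm]
Claude. Autonomous unpublished manuscript\\[.6cm]
\end{center}

\begin{quote}
{\small
{\bf Abstract.}
A bidder who uses lookahead search judges a bid by the reactions she expects it to provoke. Mirrokni, Thain and Vetta studied such bidders in generalised second-price auctions with balanced bidding. In their average-case, leaf model they showed that $2$-lookahead equilibria are optimal to within an unspecified constant factor. We prove the following for this model, with a deviating bid capped so that it stays in the chosen slot.

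\noindent(i) Every $2$-lookahead equilibrium attains at least half of the optimal social welfare, for any number of bidders and slots.

\noindent(ii) The factor $2$ is best possible if click-through rates may coincide and ties between best responses may be broken differently in different states.

\noindent(iii) For strictly decreasing click-through rates, any fixed number $T\ge4$ of slots and any fixed depth $k\ge2$, the coordination ratio of $k$-lookahead equilibria converges to exactly $5/4$ as the number of bidders grows.
}
\end{quote}

\section{Introduction}

An advertiser who changes her bid can expect her competitors to answer. If she takes a better slot, she may promptly be pushed out of it. If she waits, a rival may give way and hand her a better slot for free. Both prospects can persuade a forward-looking bidder to pass up a move that a myopic bidder would make, and so both can keep an inefficient allocation in place. We wish to measure how much welfare is lost in this way.

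The question is due to Mirrokni, Thain and Vetta \cite{MTV12}. They considered bidders who look two moves ahead and expect the next mover to be random. They showed that equilibria can be inefficient, and that the loss is at most a constant factor \cite[Theorems 2.3 and 2.4]{MTV12}. The constant was not evaluated, and we know of no later work that evaluates it. Here we prove a bound of $2$. We also find the exact ratio in the limit of many bidders, at every fixed depth of search.

\subsection{{\sc Lookahead Search: The Model.}}\ \\
We use the {\em average-case, leaf model} of \cite{MTV12} throughout. Each future mover is drawn uniformly from the $n$ players, with repetitions allowed, and only the payoff at the end of the search counts.

Formally, let $\Pi^0_i(s)$ be the payoff of player $i$ in state $s$. A player $j$ who searches to depth $m\ge1$ chooses a move that maximises $\Pi^{m-1}_j$ at the resulting state. Call that state $s^{j,m}$, and set
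$$\Pi^m_i(s)=\frac1n\sum_j\Pi^{m-1}_i(s^{j,m}).$$
When several moves are optimal, a {\em tie-breaking rule} selects one, as a function of $s$, $j$ and $m$. A move chosen at depth $1$ is a myopic best response, which we call a {\em reply}. At a {\em $k$-lookahead equilibrium}, staying put is an optimal move at depth $k$ for every player. The {\em coordination ratio} is the supremum of $\opt/W$ over such equilibria, where $W$ is the social welfare of the equilibrium and $\opt>0$ is the optimal welfare.

\subsection{{\sc Techniques and Results.}}\ \\
Section \ref{sec:gsp} describes the auction and our conventions for balanced bidding. These apply to all of our results.

In Section \ref{sec:all} we show that the coordination ratio of $2$-lookahead equilibria is at most $2$. This holds for all non-increasing click-through rates and all tie-breaking rules. One reply can cost a deviating bidder only one slot, so we compare with the optimal allocation shifted by one slot. The gains that bidders expect from waiting are charged to the revenue of the auction. We also give an example whose ratio approaches $2$, in which a crowd of nearly worthless bidders deters a valuable bidder from taking a cheap slot. The example uses equal click-through rates, which are allowed in \cite{PT10,CKK15} but not in \cite{MTV12}, and a state-dependent tie-breaking rule.

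In Section \ref{sec:large} we take the rates to be strictly decreasing, as in \cite{MTV12}, and let the number of bidders grow. For every fixed depth $k\ge2$ and every fixed number $T\ge4$ of slots, the coordination ratio tends to $5/4$. Here the lower bound holds under every tie-breaking rule. For $k=1$ the corresponding ratio is $1$ \cite{CDE07}. So foresight can cost a fifth of the optimal welfare even when the chance of any relevant reaction tends to zero.

We do not determine the worst case over all market sizes when the rates are strictly decreasing. For $k=2$ our results place it between $5/4$ and $2$.

\subsection{{\sc Background and Related Work.}}\ \\
The auction model is that of Edelman, Ostrovsky and Schwarz \cite{EOS07} and Varian \cite{Var07}. Cary et al.\ \cite{CDE07} studied balanced bidding, whose myopic fixed point is the VCG outcome. Bu, Deng and Qi \cite{BDQ08} studied the closely related forward-looking equilibrium. When the next mover is adversarial rather than random, $2$-lookahead equilibria are optimal \cite[Theorem 2.2]{MTV12}.

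We use three observations from the average-case proof in \cite{MTV12}. A repeated move by the deviator can be ignored. A single reply shifts any other bidder by at most one slot. Finally, a bidder who takes the top slot is not hurt by the reply of the lower-valued bidder she displaces.

For pure Nash equilibria without overbidding, Paes Leme and Tardos \cite{PT10} proved a bound of $1.618$. Caragiannis et al.\ \cite{CKK15} give an upper bound of $1.282$ and a lower bound of $1.259$; see \cite{KST26} for recent work on coarse correlated equilibria. These bounds do not apply here, since a lookahead equilibrium need not be a Nash equilibrium. We do borrow from \cite{PT10} the idea of testing each bidder against the slot she deserves. Their two-slot example of ratio $5/4$ is also the skeleton of our construction in Section \ref{sec:large}.

Later work on lookahead includes that of Bil\`o, Fanelli and Moscardelli \cite{BFM17} on congestion games. Groenland and Sch\"afer \cite{GS18} showed how much ties can matter in a sequential model of lookahead for those games.

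\section{Generalised Second-Price Auctions}\label{sec:gsp}

There are $n$ players and $T\le n$ slots, with click-through rates $c_1\ge\dots\ge c_T>0$. Put $c_t=0$ for $t>T$, and
$$N=n-1,\qquad d_t=c_t-c_{t+1},\qquad \Gamma_t=c_1+\dots+c_t.$$
Let $\rho_t=c_t/c_{t-1}$ for $2\le t\le T$, and $\rho_t=0$ otherwise. Thus $c_t=\rho_tc_{t-1}$ for all $t\ge2$.

A {\em state} lists the players in order of non-increasing bids, with no bid above its owner's valuation. The list itself orders equal bids. The player in position $t$ has valuation $v_t$, bid $b_t$ and payoff $u_t=c_t(v_t-b_{t+1})\ge0$, where $b_{n+1}=0$. The social welfare is $W=\sum_tc_tv_t$.

Suppose a player of valuation $v$ is to move and the other bids are $q_1\ge\dots\ge q_{n-1}$. Put $q_0=\infty$ and $q_n=0$. She may take any position $t$ with $q_t\le v$, and she then bids
\begin{equation}\label{eq:move}
\min\{q_{t-1},\ (1-\rho_t)v+\rho_tq_t\}.
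\end{equation}
The second term is the {\em balanced bid}, the highest bid at which she cannot lose by being undercut from above. The first term keeps her in the position she chose. This cap is not written down in \cite{MTV12}; it is our reading of a move into a given slot with the highest safe bid. As in the proofs of \cite{MTV12}, an equilibrium is required to be a {\em balanced state}, meaning that
\begin{equation}\label{eq:bal}
b_t=(1-\rho_t)v_t+\rho_tb_{t+1}\qquad\text{for all }t.
\end{equation}
In particular, the top player and the losing players bid truthfully.

Given a balanced state, we name the players by their positions in it. Let $\delta_t=b_t-b_{t+1}$, so that $u_1=c_1\delta_1$. For $t\ge2$ let $a_t=c_{t-1}\delta_t$ and $g_t=c_t\delta_t$. By \eqref{eq:bal},
\begin{equation}\label{eq:id}
\begin{gathered}
a_t=d_{t-1}(v_t-b_{t+1}),\qquad u_t=c_{t-1}(v_t-b_t),\\
g_t=\rho_ta_t=(1-\rho_t)u_t=\rho_t(1-\rho_t)(u_t+a_t).
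\end{gathered}
\end{equation}
Welfare is the sum of payoffs and revenue, so
\begin{equation}\label{eq:W}
W=\sum_{t\ge1}u_t+\sum_{t\ge2}\Gamma_{t-1}\delta_t,\qquad\text{where }\ \Gamma_{t-1}\delta_t\ge(t-1)a_t.
\end{equation}
Let $z_1\ge\dots\ge z_N$ be the valuations of players $2,\dots,n$, and let $y_r=(z_r-v_1)^+$.

For $k=2$, define the {\em total} of a move to be the sum, over the $N$ other players $j$, of the mover's payoff after $j$ replies. If the mover herself is drawn next, her payoff does not depend on her first move. This gives the following test.

\begin{observation}\label{obs}
A balanced state is a $2$-lookahead equilibrium if and only if no player has a move whose total exceeds her total for staying put.
\end{observation}

\section{Markets of Arbitrary Size}\label{sec:all}

We first show that half of the welfare can be lost, and then that no more can be.

\subsection{{\sc Deterrence by a Crowd.}}

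\begin{theorem}\label{thm:lb2}
If equal click-through rates are allowed then, for suitable tie-breaking rules, there are $2$-lookahead equilibria in the average-case, leaf model with $\opt/W$ arbitrarily close to $2$.
\end{theorem}

\begin{proof}
Let $1/\eps\ge20$ be an integer, $m=\eps^{-4}$ and $n=T=m+7$. Set
$$U=\frac{12}m,\qquad x'=\frac{3U}{\eps^3N},\qquad C=(1-2\eps)x',\qquad x=C+\frac U{\eps^2},$$
and let $B=x-U/\eps$, $A=x-U$ and $w=2\eps^3x$. The following state $s$ is balanced.
$$
\begin{array}{c|cccccccc}
\text{position}&1&2&3&4&5&6&7&8,\dots,n\\ \hline
\text{rate}&1&1&\eps&\eps&\eps^2&\eps^2&2\eps^3&2\eps^3\\
\text{valuation}&1&2x&x&1&x&x&x'&x\\
\text{bid}&1&A&A&B&B&C&C&0
\end{array}
$$
Call the last $m$ players the {\em crowd}. Direct substitution gives
$$x'<B,\qquad x\le2U/\eps^2=24\eps^2,\qquad 2\eps U<w<3\eps U,\qquad Nw=6U+2\eps Um.$$
Also $c_t(x-b_{t+1})=U$ for $t\le6$, and $\eps^2(x'-C)=2\eps^3x'$. We have $W=1+O(\eps)$ and $\opt\ge2$, so it remains to show that $s$ is an equilibrium.

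Ties are broken as follows. A player keeps her position if it is optimal. Otherwise she takes the optimal position furthest from the top if the state is $s$, and the one nearest to the top in any other state.

At $s$, then, player $4$ replies by taking position $2$, each crowd member takes position $6$, and the others stay. The totals for staying put are:
\begin{itemize}
\item at least $(N-1)v_i/2$ for players $i=1,2$;
\item $N\eps(1-B)$ for player $4$;
\item $NU$ for players $3$ and $5$;
\item $6U+2\eps Um=Nw$ for player $6$, and $Nw$ for each crowd member;
\item $2N\eps^3x'$ for player $7$.
\end{itemize}

If player $4$ moves to the top, she earns nothing unless player $1$ replies. Her total is then at most $1<N\eps(1-B)$.

After any other change of position, the second highest bid is $A$. Hence players $1$, $2$ and $4$ reply by taking one of the first two positions. A crowd member faces a price of at least $b_{t+1}$ for each position $t\le6$. So her best payoff is $U$, and she too takes one of the first two positions. Such a {\em crowd reply} never promotes the mover, and it pushes the mover down by one position if she is in any of positions $2,\dots,6$. We go through the possible movers.

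{\em Players $1$ and $2$.} A crowd reply leaves player $i$ at most $\eps v_i$. Her total is at most $(\eps m+6)v_i<(N-1)v_i/2$.

{\em Player $4$.} A crowd reply leaves her $\eps(1-A)$ if she took position $2$ or $3$, and at most $\eps^2$ otherwise. Her total is at most $m\eps(1-A)+6$. This is at most $m\eps(1-B)$, because $m\eps(A-B)=12(1-\eps)$.

{\em Players $3$ and $5$.} Suppose player $3$ takes position $5$, bidding $B$. Player $5$ then earns $U$ in position $4$, which is optimal for her. So no reply promotes player $3$. Two bids of $C$ lie behind player $3$, so she earns at most $U$ after any reply. For every other move by either player, a crowd reply leaves at most $w$, and the total is at most $mw+6x<NU$.

{\em Player $6$ and the crowd.} After a move to one of positions $2,\dots,5$, a crowd reply leaves $\eps U$. The total is at most $N\eps U+7x\le2N\eps U<Nw$.

Suppose a crowd member takes position $6$. Player $6$ and the other $m-1$ crowd members reply by passing her, which leaves her $2\eps^3(x-C)=2\eps U$. The remaining six replies leave her $U$. Her total is exactly $Nw$.

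After a move to a position $t\ge7$, the mover can earn more than $w$ only by promotion from position $7$. But after a move to position $7$ the first seven bids are as in $s$, and none of the six players ahead replies by moving behind her. This includes player $7$ if she is now in position $6$, which is optimal for her.

{\em Player $7$.} She can afford only positions $t\ge6$. To earn more than $2\eps^3x'$ she must end in position $5$ or $6$ at a price below $C$. This requires her to take position $6$, and player $6$ then to lower her bid. However, player $6$ replies by taking position $2$.

By Observation \ref{obs}, $s$ is an equilibrium.
\end{proof}

\subsection{{\sc The Factor Two.}}\ \\
Fix a $2$-lookahead equilibrium, and let $NY_i$ be the total of player $i$ for staying put. We begin by bounding what she can gain from waiting and what she can lose from moving. Put $a_{n+1}=0$.

\begin{lemma}\label{lem:stay}
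For $i\ge2$ we have $NY_i\le Nu_i+(i-1)a_i+a_{i+1}$.
\end{lemma}

\begin{proof}
A reply by $j<i$ leaves player $i$ at most $c_{i-1}(v_i-b_{i+1})=u_i+a_i$. A reply by $i+1$ leaves her at most $c_i(v_i-b_{i+2})=u_i+a_{i+1}$. No other reply can promote her or lower her price.
\end{proof}

\begin{lemma}\label{lem:move}
Let a player of valuation $v\ge b_t$ take position $t$, and let $D$ be her payoff after another player $j$ replies.
\begin{itemize}
\item[(a)] If $j$ starts ahead of her, then $D\ge c_t(v-b_t)$.
\item[(b)] If $j$ starts behind her and passes her, then $D\ge c_{t+1}(v-b_t)$.
\item[(c)] If $j$ starts and ends behind her, then $D\ge c_t(v-b_t)-d_t(v_j-b_t)^+$. If $t\ge2$, then also $D\ge c_t(v-b_{t-1})^+$.
\end{itemize}
\end{lemma}

\begin{proof}
The move is allowed because $q_t\le b_t$. Let $\beta$ be her bid.

In (a), her position cannot worsen. Her price rises only if $j$ moves directly behind her, and then $D\ge c_{t-1}(v-\beta)\ge c_t(v-q_t)$ by \eqref{eq:move}. In (b), she drops one position and her price does not rise. In (c), her price rises only if $j$ takes position $t+1$, where $j$ bids at most $b_t+(1-\rho_{t+1})(v_j-b_t)$. As $c_t(1-\rho_{t+1})=d_t$, this gives the first bound. The second holds because her price is at most $\beta\le\min\{v,b_{t-1}\}$.
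\end{proof}

\begin{theorem}\label{thm:ub2}
For any non-increasing click-through rates and any tie-breaking rule, every $2$-lookahead equilibrium in the average-case, leaf model satisfies $\opt\le2W$.
\end{theorem}

\begin{proof}
If $n\le2$, the only inefficient case is $\opt=c_1v_2+c_2v_1$. Here $c_1v_2=u_2+c_1b_2\le W$ and $c_2v_1\le W$. So assume $N\ge2$.

The two largest valuations are at most $v_1+y_1$ and $v_1+y_2$, and the $(t+1)$st largest is at most $z_t$. Therefore
\begin{equation}\label{eq:opt}
\opt\le(c_1+c_2)b_1+c_1y_1+c_2y_2+\sum_{t=2}^Nc_{t+1}z_t.
\end{equation}
Fix a distinct owner among players $2,\dots,n$ for each $z_r$. Call player $2$ {\em high} if she owns $z_1$ or $z_2$, and {\em low} otherwise. She can be low only if $N\ge3$. If player $i$ owns $z_r$, set $Z_r=Y_i$, except that $Z_r=u_2$ when $i=2$ is high.

We record the consequences of three kinds of move, using Observation \ref{obs} and Lemma \ref{lem:move}.

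{\em Moving to the top.} Let $e_j=(v_j-v_1)^+$. If player $i$ owns $z_r$, then
\begin{equation}\label{eq:top}
NZ_r\ge\sum_{j\ne i}(c_1y_r-d_1e_j)^+.
\end{equation}
This is trivial if $y_r=0$. Otherwise she can take the top position with a truthful bid. A player $j$ can pass her only if $e_j\ge y_r$, and this leaves her at least $c_2y_r\ge c_1y_r-d_1e_j$. The other replies are covered by part (c). In the exceptional case $Z_r=u_2$, the bound holds because $u_2=c_1(v_2-b_2)\ge c_1e_2$.

{\em Moving to position $2$.} Let $\Delta=z_1-z_2$. Then
\begin{equation}\label{eq:two}
NZ_1\ge(Nc_3+d_2)(z_1-b_2),\qquad NZ_2\ge Nc_3(z_2-b_2)-d_2\Delta.
\end{equation}
For the first bound, note that $z_1\ge b_2$. Every reply leaves the mover at least $c_3(z_1-b_2)$, and that of player $1$ leaves at least $c_2(z_1-b_2)$. The second bound is trivial if $z_2<b_2$. Otherwise every reply leaves at least $c_3(z_2-b_2)$, except that the owner of $z_1$ may leave $d_2\Delta$ less. In the exceptional case, use $u_2\ge c_2(v_2-b_2)$.

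{\em Moving to position $t\ge3$.} Let $\kappa_t=\min\{t,N-t\}/N\le\frac12$ for $2\le t\le N$, and let $\kappa_n=0$. For $3\le t\le N$,
\begin{equation}\label{eq:deep}
Z_t\ge c_{t+1}(z_t-b_t)-\kappa_{t-1}g_{t-1}.
\end{equation}
We may assume $z_t\ge b_t$, and let its owner take position $t$. A reply leaves her at least $c_{t+1}(z_t-b_t)$ unless it comes from a player behind her with a higher valuation. There are at most $\min\{t-1,n-t\}=N\kappa_{t-1}$ such players. Each leaves her at least $c_{t+1}(z_t-b_{t-1})\ge c_{t+1}(z_t-b_t)-g_{t-1}$.

Next we combine the first two kinds of move to pay for the first three slots.

\begin{claim}\label{cl:three}
$\displaystyle c_1y_1+c_2y_2+c_3(z_2-b_2)\le\frac32(Z_1+Z_2)+\frac{d_1}N\sum_{r\ge3}y_r.$
\end{claim}

\begin{proof}
Suppose $y_2=0$. Then $c_1y_1\le Z_1$ by \eqref{eq:top}. Moreover $c_3(z_2-b_2)\le\frac12(Z_1+Z_2)$. This is trivial if $z_2<b_2$, and otherwise follows by adding the two bounds in \eqref{eq:two}.

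Now suppose $y_2>0$, so that $\Delta=y_1-y_2$. Since $e_1=0$, \eqref{eq:top} gives
\begin{align*}
NZ_1&\ge Nc_1y_1-d_1y_2-d_1\textstyle\sum_{r\ge3}y_r,\\
NZ_1&\ge Nc_1y_1-(N-1)d_1y_2=Nc_2y_2+d_1y_2+Nc_1\Delta,\\
NZ_2&\ge Nc_1y_2-d_1y_1-(N-2)d_1y_2=Nc_2y_2+d_1y_2-d_1\Delta.
\end{align*}
Add these with weights $1,\frac12,\frac12$ to the second bound in \eqref{eq:two}. The terms $d_1y_2$ cancel. The coefficient of $\Delta$ is $\frac12Nc_1-\frac12d_1-d_2$, which is non-negative because $c_1\ge d_1+d_2$.
\end{proof}

The last sum in the claim is charged to the players who appear in it. Note that $d_1e_2\le(1-\rho_2)u_2=g_2$. If player $2$ does not own $z_r$, the terms $j=1,2$ of \eqref{eq:top} give $NZ_r\ge2c_1y_r-g_2$, and so
$$\frac{d_1y_r}N\le\frac{Z_r}2+\frac{g_2}{2N}.$$
If she does own $z_r$, then $d_1y_r/N\le g_2/N$. Summed over $r\ge3$, the coefficients of $g_2$ come to at most $(N-1)/(2N)$.

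Substitute these bounds, Claim \ref{cl:three} and \eqref{eq:deep} into \eqref{eq:opt}. We obtain
\begin{equation}\label{eq:sum}
\opt\le(c_1+c_2)b_1+\sum_{t=2}^Nc_{t+1}b_t+\sum_{t=2}^n\kappa_tg_t+\frac{N-1}{2N}g_2+X+\frac32\sum_{i\ge3}Y_i,
\end{equation}
where $X=\frac32u_2$ if player $2$ is high and $X=Y_2$ if she is low. Writing each bid as a sum of differences $\delta_t$, the first two terms are at most
$$2u_1+\sum_{t\ge2}\Gamma_{t+1}\delta_t\ \le\ 2u_1+\sum_{t\ge2}(\Gamma_{t-1}\delta_t+2g_t).$$
Let $\lambda_i$ be the coefficient of $Y_i$ in \eqref{eq:sum}. Thus $\lambda_2\in\{0,1\}$, and $\lambda_i=\frac32$ for $i\ge3$. Observe also that $\kappa_2+\frac{N-1}{2N}\le\frac78$: it equals $\frac14$ for $N=2$, $\frac23$ for $N=3$, and $\frac{N+3}{2N}$ for $N\ge4$. Lemma \ref{lem:stay} and \eqref{eq:W} now give $2W-\opt\ge\sum_{t=2}^nF_t$, where
\begin{align*}
F_2&=\begin{cases}\frac12u_2-\frac{23}8g_2+a_2&\text{if player $2$ is high,}\\[2pt]
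u_2-\frac{23}8g_2+(1-\frac1N)a_2&\text{if player $2$ is low,}\end{cases}\\
F_t&=\tfrac12u_t-(2+\kappa_t)g_t+\Big(t-1-\frac{\frac32(t-1)+\lambda_{t-1}}N\Big)a_t\qquad(t\ge3).
\end{align*}

It remains to show that each $F_t$ is non-negative. For $\mu,\gamma>0$ we have
\begin{equation}\label{eq:amgm}
\mu u_t-\gamma g_t\ge-(\sqrt\gamma-\sqrt\mu)^2a_t.
\end{equation}
This is clear if $a_t=0$, since then $g_t=0$. Otherwise $\rho_t<1$. By \eqref{eq:id} the left side is $\big(\frac\mu{1-\rho_t}+\gamma(1-\rho_t)-\mu-\gamma\big)a_t$, and the AM--GM inequality applies.

For $t=2$ with player $2$ high, use $(\sqrt{23/8}-\sqrt{1/2})^2<0.98$. With player $2$ low, use $(\sqrt{23/8}-1)^2<\frac12$ and $N\ge3$.

For $t\ge3$, the first two terms of $F_t$ sum to at least $-(3-\sqrt5)a_t\ge-a_t$ by \eqref{eq:amgm}. If $t\ge4$, then $N\ge t-1$ and the bracket is at least $t-3\ge1$. If $t=3$ and $N\ge4$, the bracket is at least $2-4/N\ge1$. Finally, let $t=3$ and $N\le3$. Then $\kappa_3=0$, so the first two terms sum to at least $-a_3/2$. The bracket is at least $\frac23$ for $N=3$. For $N=2$ it equals $\frac12$, because $\lambda_2=0$.
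\end{proof}

We never used the optimality of the other players' replies. So Theorem \ref{thm:ub2} holds whichever moves of the form \eqref{eq:move} a bidder predicts for her rivals.

\section{Large Markets}\label{sec:large}

In this section $c_1>\dots>c_T>0$, and the depth $k\ge2$ is arbitrary. Let $R_k(n,T)$ be the coordination ratio of $k$-lookahead equilibria, taken over all such auctions with $n$ players and $T$ slots and over all tie-breaking rules.

\subsection{{\sc Waiting for a Rival.}}\ \\
In the next example two weak bidders would each gain slightly by moving down. Each would gain more if the other moved first, and so neither moves.

\begin{theorem}\label{thm:lb54}
Fix $k\ge2$, $T\ge4$ and $\xi>0$. For all large $n$ there is an auction with strictly decreasing rates and a state with $\opt/W\ge\frac54-\xi$ that is a $k$-lookahead equilibrium in the average-case, leaf model under every tie-breaking rule.
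\end{theorem}

\begin{proof}
Fix a small $\eta\in(0,\frac1{10})$, and let $\eps=\eta/8$ and $\theta=n^{-3/2}$. Take
$$c_1=1,\qquad c_2=\tfrac12,\qquad c_3=\tfrac12-\eps,\qquad c_4=c_3-n^{-2},$$
with any further rates below $\frac14$. Four {\em active} players $F,L,M,H$ have valuations $\frac12+\eta$, $\eta$, $\eta+\theta$ and $1$, respectively. All other valuations are $0$. Let $s$ be the balanced state beginning $F,L,M,H$. As $\eta\to0$ and $n\to\infty$ its welfare tends to $1$, whilst $\opt\ge\frac54$. We show that $s$ is an equilibrium for large $n$. Implied constants may depend on $k$ and $\eta$.

In $s$, player $H$ bids $h=n^{-2}/c_3$. The balanced bid for position $3$ at price $h$ is $2\eps v+(1-2\eps)h$. Call this $\beta_L$ for $L$ and $\beta_M$ for $M$. Say that a state is {\em regular} if
\begin{itemize}
\item $F$ is first and bids truthfully, and $H$ is fourth and bids $h$;
\item $L$ and $M$ hold positions $2$ and $3$, in either order; and
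\item the third bid is $\beta_L$, or it is $\beta_M$ and belongs to $M$.
\end{itemize}
A regular state is {\em settled} if its second bid is balanced, and hence at least $\eta/2$. The state $s$ is settled.

Inactive players bid $0$, so their moves do not affect the active players while all four active bids are positive. Consider a move by an active player of valuation $v$ from a regular state, at any depth up to $k$. If she takes one of the first four positions, her lookahead payoff is within $O(1/n)$ of her immediate payoff. If she takes a later one, it is at most $v/4+O(1/n)$, since she can return to the first four only if she or one of their occupants moves. So she never takes a later position.

It also follows that a gap in immediate payoffs that is bounded away from zero decides her choice. In a regular state $F$ stays, since she earns at least $\frac12-\theta$ at the top and less than $0.3$ elsewhere. In a settled state $H$ stays, since positions $1,2,3$ offer her at most $\frac12-\eta$, $\frac12-2\eps$ and $c_3(1-2\eps\eta)$. In a settled state the third player takes position $3$ or $4$, since she cannot afford the top and position $2$ offers only $\eta/4+o(1)$.

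For $L$ or $M$, with valuation $v$, write $w=c_3(v-h)$. Her immediate payoff is $w$ in position $3$ and $w+(1-v)n^{-2}$ in position $4$. As the second player of a regular state, $M$ earns $w+\eps\theta$, whilst $L$ earns $w$ or $w-\eps\theta$. So at depth $1$:
\begin{itemize}
\item the third player of a settled state moves to position $4$;
\item the second player of a regular state moves to position $4$ if she is $L$, and keeps position $2$ if she is $M$.
\end{itemize}

\begin{claim}
At each depth $m$ with $2\le m\le k$, keeping position $2$ is the unique optimal move for the second player of a regular state.
\end{claim}

\begin{proof}
We use induction on $m$. Call this player $P$ and the third player $Q$. The subsequent moves are made at depths $m-1,\dots,1$. Two or more of them are by active players with probability $O(n^{-2})$, so we need only consider continuations with at most one active move. A given active player makes that move at a given depth with probability $1/n+O(n^{-2})$. A change of $O(\theta)$ in the payoff after such a move therefore contributes only $o(n^{-2})$.

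Suppose $P$ keeps position $2$, which gives a settled state. Then $F$ and $H$ stay. A further move by $P$ does not lower her payoff: at depth $1$ it is a best response, and at greater depths she stays, by induction. A move by $Q$ raises her price by at most $O(\theta)$. At depth $1$, player $Q$ moves to position $4$ and the price drops to $h$, a gain of at least $\eps\eta-O(n^{-2})$. So the lookahead payoff of $P$ is at least
\begin{align*}
&w-\eps\theta+\eps\eta/n-O(n^{-2})\qquad\text{if }P=L,\\
&w+\eps\theta+\eps\eta/n-O(n^{-2})\qquad\text{if }P=M.
\end{align*}

Suppose $P$ takes position $3$. She bids $\beta_L$, by \eqref{eq:move}, and the state is regular with $Q$ second. A further move of her own gains $O(\theta)$. A move by another player gains her only $O(n^{-2})$, unless it promotes her. By induction and the description of depth $1$, she is promoted only if $Q=L$ moves at depth $1$. This gains $\eps\eta+O(\theta)$. So her lookahead payoff is at most $w+O(n^{-2})$ if $P=L$, and at most $w+\eps\eta/n+O(n^{-2})$ if $P=M$.

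Suppose $P$ takes position $4$. One move by another player lifts her at most to position $3$, and a move of her own gains $O(\theta)$. Her lookahead payoff is at most $w+O(n^{-2})$.

Since $n^{-2}\ll\theta\ll n^{-1}$, keeping position $2$ is strictly best.
\end{proof}

Thus $F$, $H$ and $L$ stay put at $s$, and the inactive players always earn $0$. It remains to compare positions $3$ and $4$ for $M$. As above, position $4$ is worth at most $w+O(n^{-2})$. If she stays, no single active move lowers her payoff, and a move by $L$ at depth $1$ promotes her to position $2$ at price $h$. So staying is worth at least $w+\eps\eta/n-O(n^{-2})$, which is more.
\end{proof}

\subsection{{\sc The Limiting Ratio.}}\ \\
For the matching upper bound we pass to a limit of equilibria. In that limit, rates may coincide or vanish, so we state the key lemma in this generality.

\begin{lemma}\label{lem:static}
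Let $c_1>0$ and $\rho_1=0$, and let $c_t=\rho_tc_{t-1}$ with $\rho_t\in[0,1]$ for $2\le t\le n$. Suppose a state satisfies \eqref{eq:bal}, and no player can raise her immediate payoff by changing position. Then $\opt\le\frac54W$.
\end{lemma}

\begin{proof}
The identities \eqref{eq:id} and \eqref{eq:W} still hold. By hypothesis,
\begin{equation}\label{eq:nash}
u_i\ge c_t(v_i-b_t)\qquad\text{for all $i$ and $t$.}
\end{equation}

First we show that $v_t>v_1$ implies $d_{t-1}=0$, and hence $g_t=0$. By \eqref{eq:bal}, player $i$ gains $\sum_{r=i+1}^td_{r-1}(v_r-v_i)$ by moving down to position $t$. Take the first $t$ with $v_t>v_1$ and $d_{t-1}>0$, if there is one. Let $i$ be the last index with $2\le i<t$ and $d_{i-1}>0$, or $i=1$ if there is none. Then $v_i\le v_1$, and the gain is $d_{t-1}(v_t-v_i)>0$. This is a contradiction.

The largest valuation is $v_1+y_1$. The $(t+1)$st largest is $z_t-y_t+y_{t+1}$, where $y_n=0$. Hence
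$$\opt=c_1v_1+\sum_{t=1}^N(c_{t+1}z_t+d_ty_t).$$
Let $U_t$ be the payoff of the owner of $z_t$, so that $c_1y_t\le U_t$ by \eqref{eq:nash}. We claim that
\begin{equation}\label{eq:term}
c_{t+1}z_t+d_ty_t\le U_t+c_{t+1}b_{t+2}+g_{t+1}+
\begin{cases}0&\text{if }y_t=0,\\ U_t/4&\text{if }y_t>0,\ t\ge2,\\ (U_1+u_1)/4&\text{if }y_t>0,\ t=1.\end{cases}
\end{equation}
As $c_{t+1}b_{t+2}+g_{t+1}=c_{t+1}b_{t+1}$, the first case is just \eqref{eq:nash}.

In the second case let $x=z_t-b_{t+1}\ge y_t$. Either $g_t=0$ or $v_t\le v_1<z_t$. In both situations
$$g_t=\rho_t(1-\rho_t)c_{t-1}(v_t-b_{t+1})\le c_1x/4.$$
Applying \eqref{eq:nash} to positions $t$ and $t+1$ gives $U_t\ge(c_t-c_1/4)x$ and $U_t\ge c_{t+1}x$. Therefore
$$U_t\ge c_{t+1}x+(d_t-c_1/4)^+x\ge c_{t+1}x+d_ty_t-U_t/4,$$
as required.

In the third case write $\rho=\rho_2$ and $E=c_2(z_1-b_3)-U_1$. By \eqref{eq:nash}, $E\le g_2=(1-\rho)u_2$. Also $c_1(z_1-b_3)=c_1y_1+u_1+a_2\le U_1+u_1+a_2$. Consequently
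\begin{align*}
E+d_1y_1\le E+(1-\rho)U_1&=\rho E+\rho(1-\rho)c_1(z_1-b_3)\\
&\le\rho(1-\rho)(u_2+a_2+U_1+u_1)\le g_2+\tfrac14(U_1+u_1).
\end{align*}
This proves \eqref{eq:term}.

Now sum \eqref{eq:term} over $t$ to get
$$\opt\le W+\frac14\Big(u_1+\sum_{i:\,v_i>v_1}u_i\Big)+\sum_{t\ge2:\,v_t\le v_1}g_t.$$
Since $g_t\le\frac14(u_t+a_t)$, the excess over $W$ is at most $\frac14(\sum_tu_t+\sum_{t\ge2}a_t)$. By \eqref{eq:W}, this is at most $W/4$.
\end{proof}

\begin{theorem}\label{thm:54}
For strictly decreasing click-through rates and any fixed $k\ge2$ and $T\ge4$, the coordination ratio in the average-case, leaf model satisfies
$$\lim_{n\to\infty}R_k(n,T)=\frac54.$$
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:lb54}. For the upper bound, take a $k$-lookahead equilibrium with $n\ge2T$. Scale so that $c_1=1$ and the largest valuation is $1$. Let $p=(k-1)(T+1)/n$. We show that no player can raise her immediate payoff by more than $2p$.

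A losing player bids truthfully, so she can gain nothing. Let $i\le T$, and suppose her best immediate payoff is $f>u_i$, attained in position $t\le T$. The rates are strictly decreasing, so $q_{t-1}>q_t$; otherwise position $t-1$ would be better. Her bid in position $t$ therefore strictly exceeds $q_t$, and $q_t\ge b_{T+1}$.

With probability at least $1-p$, none of the next $k-1$ moves is made by one of the players $1,\dots,T+1$. All other players have valuations at most $b_{T+1}$. On this event, if she has moved then nobody passes her or raises her price, and she earns at least $f$. If she has stayed, then players $1,\dots,i-1$ remain ahead of her and player $i+1$ remains behind her, so she earns at most $u_i$. All payoffs lie in $[0,1]$. The equilibrium condition thus gives $(1-p)f\le u_i+p$, and so $f-u_i\le2p$.

Suppose now that there are equilibria with $n\to\infty$ and $\opt\ge(\frac54+\xi)W$, for some fixed $\xi>0$. The losers are ordered by valuation. So deleting all but the first $2T$ players preserves $\opt$, $W$, the equations \eqref{eq:bal} and the bound just proved. Pass to a subsequence along which all the remaining $c_t$, $\rho_t$, $v_t$ and $b_t$ converge. As $p\to0$, the limit satisfies the hypotheses of Lemma \ref{lem:static}. But it also has $\opt\ge1$ and $\opt\ge(\frac54+\xi)W$, a contradiction.
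\end{proof}

\end{document}
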